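# Damping thresholds for generic convergence to the relative interior of the set of minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a convex function on $\mathbb R^N$ with locally Lipschitz gradient and a nonempty set $S$ of minima. Suppose that, near $S$, $\Phi-\min\Phi$ is comparable to the $m$-th power of the distance to $S$, where $m\ge2$, and satisfies the corresponding asymptotic Euler inequality. Suppose also that $S$ is bounded or $\alpha\ge3$. We prove that, for an open dense set of initial positions and velocities, the solution of $\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)=0$ converges to a point of the *relative interior* of $S$, provided that

$$(\star)\qquad \frac{3(m+2)}{3m-2}<\alpha<\frac{m+2}{m-2}.$$

For $m=2$ this reads $\alpha>3$. Nothing is assumed about the dimension of $S$ or the shape of its boundary. Both thresholds are exact: we give a counterexample for every $\alpha>1+2/m$ outside $(\star)$. The proof combines a projected sequential formula for the normal cone with Gromov's non-squeezing theorem. If $S$ has interior points, only the lower growth bound is needed and the left threshold drops to $1$. For $m=2$ and a globally Lipschitz gradient, we obtain a similar result for a heavy ball algorithm with decreasing steps. An application is given to convex inequality systems with an error bound.

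*2020 Mathematics Subject Classification.* Primary 34D05, 90C25; Secondary 49J52, 53D35.

*Key words and phrases.* Convex function, vanishing damping, normal cone, relative interior, non-squeezing theorem, heavy ball method.

## 1. Introduction

Let $\Phi:\mathbb R^N\to\mathbb R$ be convex, with locally Lipschitz gradient and $S=\operatorname{argmin}\Phi\ne\emptyset$. A steepest descent curve issued from outside $S$ converges to a point of $S$ without ever entering $S$. When $S$ has interior points, its limit is therefore always on the boundary. Interior point methods behave in the opposite way: in linear programming they approach the relative interior of the solution set, where as few constraints as possible are active [11]. We show that inertia alone, without any barrier, can produce this second behavior.

We study the system

$$\ddot x(t)+\frac{\alpha}{t}\,\dot x(t)+\nabla\Phi(x(t))=0,\qquad t\ge1. \tag{E}$$

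It belongs to the family considered by Cabot, Engler and Gadat [4], and it models Nesterov's accelerated method [17]. All trajectories converge if $\alpha>3$ by [1], and if $\alpha=3$ by [12]. For every $\alpha<3$, Morteza [14] constructed a convex $\mathcal C^1$ function with a divergent trajectory. Rates under growth and flatness conditions can be found in [2, 3]. These results do not say where in $S$ the limit lies.

Cabot and Thibault [5] related that question to the geometry of $S$. They proved, without a qualification condition, that

$$N_S(\bar x)=\limsup_{x\to\bar x}\ \mathbb R_+\nabla\Phi(x),\qquad \bar x\in S. \tag{1.1}$$

From this they deduced [5, Theorem 7.6] that, for $\alpha\le1$, a nonstationary trajectory cannot converge to a point at which $S$ is strictly obtuse. Obtuseness forces $S$ to have interior points. For $\alpha>1$, no such statement can hold for all trajectories, since a free motion along a segment of $S$ can end at any prescribed point. One must ask instead which limits are typical.

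Our main result answers this question for functions *of order* $m\ge2$. These are functions that behave like the $m$-th power of the distance to $S$, in the sense of Definition 2.1. Assume that $S$ is bounded or $\alpha\ge3$. Under $(\star)$, we prove that

$$\lim_{t\to+\infty}x(t)\in\operatorname{ri}S\quad\text{for an open dense set of data }(x(1),\dot x(1)). \tag{1.2}$$

For every other $\alpha>1+2/m$ the trajectories still converge, but (1.2) fails for some function of order $m$. In particular, for $m=2$, property (1.2) holds for all $\alpha>3$ and can fail at Nesterov's value $\alpha=3$.

The proof has two parts. A projected version of (1.1) first shows that a trajectory tending to the relative boundary satisfies

$$\text{(distance to the relative boundary)}\times\text{(momentum parallel to }S)\longrightarrow0,$$

where the momentum is $t^\alpha\dot x$. In the variables $(x,t^\alpha\dot x)$ the system is Hamiltonian, and Gromov's non-squeezing theorem [10] forbids this from happening uniformly on a ball of data. Conservation of volume would require sharp control of all $N$ conjugate pairs of variables. Gromov's theorem requires only one pair, and this is what allows an arbitrary convex set $S$.

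The use of a pointed cone containing the force comes from [4, 5]. The symplectic structure of momentum methods is well known; see for instance [7]. Kuksin [13] used non-squeezing as an obstruction to uniform attraction in Hamiltonian partial differential equations. That overshooting can lead into a solid polyhedron in finitely many steps goes back to Motzkin and Schoenberg [15]. We know of no earlier result of the form (1.2) for (E).

Section 2 fixes the hypotheses and gives the energy estimates. The main theorem is proved in Section 3, and the optimality of $(\star)$ in Section 4. Section 5 enlarges the range of $\alpha$ for solid sets of minima and for piecewise linear-quadratic functions. Section 6 treats the heavy ball algorithm, and Section 7 applies the results to convex inequalities.

## 2. Notation and preliminary results

Throughout, $\Phi:\mathbb R^N\to\mathbb R$ is convex, $\nabla\Phi$ is locally Lipschitz, and $S=\operatorname{argmin}\Phi\neq\emptyset$. We write $\operatorname{ri}S$ and $\operatorname{rbd}S$ for the relative interior and the relative boundary. We normalize so that

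$$\min\Phi=0,\qquad 0\in\operatorname{ri}S.$$

Let $M$ be the linear span of $S$ and $\Pi$ the orthogonal projection onto $M$. Let $d_S$ be the distance to $S$ and $\pi$ the metric projection onto $S$. The normal cone at $\bar x\in S$ is

$$N_S(\bar x)=\{\xi:\ \langle\xi,z-\bar x\rangle\le0\ \text{ for all }z\in S\}.$$

Fractions with denominator $m-2$ equal $+\infty$ when $m=2$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** Let $m\ge2$. The function $\Phi$ has *growth of order $m$* if, on every bounded set, $\Phi\ge c\,d_S^m$ for some $c>0$. It is *of order $m$* if, in addition:

(i) on every bounded set, $\Phi\le C\,d_S^m$ for some $C$;

(ii) for every $q<m$, each point of $S$ has a neighborhood on which

$$\langle\nabla\Phi(x),x-\pi(x)\rangle\ge q\,\Phi(x). \tag{2.1}$$

Condition (ii) is a local and asymptotic form of the flatness condition used in [3, 4]. By convexity, $d_S(x)|\nabla\Phi(x)|$ is at most the maximum of $\Phi$ on the ball with center $x$ and radius $d_S(x)$. A function of order $m$ therefore satisfies

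$$d_S\,|\nabla\Phi|\le C\,\Phi\quad\text{on bounded sets.} \tag{2.2}$$

**Example 2.2.** (a) If $\Phi^{1/m}$ is convex, then (i) and (ii) hold, the latter even with $q=m$. This covers finite sums of $m$-th powers of nonnegative convex functions with a common zero. For them, being of order $m$ amounts to a local error bound.

(b) Suppose that $\Phi$ is *piecewise linear-quadratic*: $\mathbb R^N$ is a finite union of polyhedra, on each of which $\Phi$ is a polynomial of degree at most two. Then $S$ is a polyhedron and $\Phi$ is of order $2$.

Indeed, $\nabla\Phi$ is piecewise affine, hence $L$-Lipschitz for some $L$. This gives (i) and $|\nabla\Phi|^2\le2L\Phi$. Robinson's theorem on the upper Lipschitz continuity of polyhedral multifunctions [16] gives $d_S\le C|\nabla\Phi|$ near $S$, and quadratic growth follows.

Near $\bar x\in S$ we have $\Phi(x)=Q(x-\bar x)$, where $Q$ is convex and positively homogeneous of degree two. For $z\in S$, the function $Q$ vanishes on the ray $\mathbb R_+(z-\bar x)$, so it is nonincreasing in that direction. Hence

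$$\nabla\Phi(x)\in N_S(\bar x)\quad\text{for all }x\text{ near }\bar x. \tag{2.3}$$

Euler's identity now gives $\langle\nabla\Phi(x),x-\pi(x)\rangle\ge\langle\nabla\Phi(x),x-\bar x\rangle=2\Phi(x)$.

The *datum* of a solution of (E) is $(x(1),\dot x(1))\in\mathbb R^{2N}$. The energy $E=\frac12|\dot x|^2+\Phi(x)$ satisfies $\dot E=-\frac\alpha t|\dot x|^2$. Thus $E$ is nonincreasing and $t^{2\alpha}E$ is nondecreasing. Solutions prescribed at any time $t_0\geq 1$ consequently exist on $[1,+\infty[$, and the map from the datum to the state at time $t_0$ is a homeomorphism.

To keep trajectories bounded we use the assumption

$$S\text{ is bounded}\quad\text{or}\quad\alpha\ge3. \tag{B}$$

We also use the Lyapunov function of [1, 17],

$$\mathcal L=t^2\Phi(x)+\tfrac12|t\dot x+(\alpha-1)x|^2,\qquad \dot{\mathcal L}=2t\,\Phi(x)-(\alpha-1)\,t\,\langle\nabla\Phi(x),x\rangle. \tag{2.4}$$

The exponents in the next lemma are those of [3], and energies involving $\pi(x(t))$ are used in [2]. We give a proof because we need uniformity in the datum and allow an arbitrary set $S$.

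**Lemma 2.3.** *Let $\alpha>0$ and assume* (B). *The following hold uniformly for data in a compact set.*

(i) *The trajectories are bounded, $E(t)\to0$ and $d_S(x(t))\to0$.*

(ii) *If $\Phi$ is of order $m$, then $E(t)=O(t^{-a})$ whenever*

$$0<a<a_*:=\min\Big\{\frac{2\alpha m}{m+2},\ \frac{2m}{m-2}\Big\}.$$

*In particular, if $\Phi$ is of order $m$ and $\alpha>1+2/m$, every trajectory converges to a point of $S$, and this point depends continuously on the datum.*

*Proof.* If $S$ is bounded, then $\Phi$ is coercive and boundedness follows from the decay of $E$. If $\alpha\ge3$, then $\dot{\mathcal L}\le0$. Hence $\frac{d}{dt}(t^{\alpha-1}x)=O(t^{\alpha-2})$, and $x$ is again bounded.

Set $D=\langle x-\pi(x),\dot x\rangle$. Since $\mathrm{Id}-\pi$ is nonexpansive, $D$ is locally Lipschitz. At almost every time at which (2.1) holds,

$$\dot D\le|\dot x|^2-\frac\alpha tD-q\Phi(x)=\Big(1+\frac q2\Big)|\dot x|^2-qE-\frac\alpha tD.$$

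With $\theta=2\alpha/(q+2)$ and $W=E+\theta D/t$, this yields

$$\dot W\le-\frac{\theta q}{t}E+\frac{C}{t^2}|D|. \tag{2.5}$$

By convexity we may always take $q=1$. Since $D$ is bounded, we obtain $\dot W\le-\theta W/t+C/t^2$. Integration gives $E\to0$ uniformly, and (i) follows by compactness.

For (ii), choose $a<a'<a_*$ and then $q<m$ with $\theta q\ge a'$. By (i), inequality (2.5) holds after a time independent of the datum. Put $\tilde E=E+t^{-a'}$. The growth condition gives

$$\frac{|D|}{t}\le\frac Ct\,\tilde E^{\frac12+\frac1m}\le C\,t^{a'(\frac12-\frac1m)-1}\tilde E=o(\tilde E).$$

Thus $\tilde W=W+t^{-a'}$ equals $(1+o(1))\tilde E$. By (2.5), its derivative is at most $-a\tilde W/t$ for large $t$, which proves (ii).

Finally, $\alpha>1+2/m$ implies $a_*>2$. Then $|\dot x|=O(t^{-a/2})$ with $a>2$, so the trajectories converge locally uniformly in the datum. □

We end with the theorem from symplectic geometry on which the argument rests.

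**Theorem 2.4** (Gromov [10]). *Endow $\mathbb R^{2N}$ with the form $\sum dw_i\wedge dx_i$. If a smooth symplectic diffeomorphism maps a ball of radius $\rho$ into the cylinder $\{x_1^2+w_1^2\le R^2\}$, then $\rho\le R$.*

Rescaling $(x_1,w_1)$ to $(sx_1,w_1/s)$ shows that, if the image lies in $\{|x_1|\le\delta_1,\ |w_1|\le\delta_2\}$, then

$$\rho^2\le2\delta_1\delta_2. \tag{2.6}$$

## 3. Generic convergence to the relative interior

**Theorem 3.1.** *Let $\Phi$ be of order $m\ge2$. Assume* (B) *and*

$$\frac{3(m+2)}{3m-2}<\alpha<\frac{m+2}{m-2}.$$

*Then every solution of* (E) *converges to a point of $S$. The data for which the limit belongs to $\operatorname{ri}S$ form an open dense subset of $\mathbb R^{2N}$.*

If $M\ne\mathbb R^N$, the cone $N_S(\bar x)$ contains $M^\perp$. Formula (1.1) may then say nothing about the direction of the small component $\Pi\nabla\Phi$, which drives the motion along $S$. Our first step is a projected version of the inclusion $\supset$ in (1.1).

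**Lemma 3.2.** *Let $\bar x\in S$ and $\Gamma=N_S(\bar x)\cap M$. Set $e(x)=|\nabla\Phi(x)|\,|x-\Pi x|$. For every $\varepsilon>0$ there is $C$ such that, for all $x$ near $\bar x$,*

$$\operatorname{dist}(\Pi\nabla\Phi(x),\Gamma)\le\varepsilon|\Pi\nabla\Phi(x)|+Ce(x).$$

*Proof.* For $z\in S$, convexity gives

$$\langle\Pi\nabla\Phi(x),z-x\rangle=\langle\nabla\Phi(x),z-x\rangle+\langle\nabla\Phi(x),x-\Pi x\rangle\le e(x).$$

Suppose the lemma fails. Then there are $x_n\to\bar x$ such that $G_n=\Pi\nabla\Phi(x_n)$ satisfies $\operatorname{dist}(G_n,\Gamma)>\varepsilon|G_n|+ne(x_n)$. Since $0\in\Gamma$, we have $G_n\ne0$ and $e(x_n)/|G_n|\to0$. By the inequality above, every cluster point $\xi$ of $G_n/|G_n|$ belongs to $\Gamma$. But $\operatorname{dist}(\xi,\Gamma)\ge\varepsilon$, a contradiction. □

Introduce the momentum $w=t^\alpha\dot x$ and the measures $d\mu=t^\alpha dt$ and $d\lambda=t^{-\alpha}dt$. With $w_0=\dot x(1)$, equation (E) becomes

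$$w(t)=w_0-\int_{[1,t]}\nabla\Phi(x)\,d\mu,\qquad x(t')-x(t)=\int_{[t,t'[}w\,d\lambda. \tag{3.1}$$

In view of Section 6, we use only the following properties of these measures:

$$\mu([t,2t])\asymp t^{\alpha+1},\qquad\lambda([t,2t])\asymp t^{1-\alpha}. \tag{3.2}$$

For $0<b<\alpha-1$, summation over dyadic intervals gives

$$\int_{[1,t]}s^{-b-2}\,d\mu(s)\le Ct^{\alpha-1-b},\qquad\int_{[t,+\infty[}s^{\alpha-1-b}\,d\lambda(s)\le Ct^{-b}. \tag{3.3}$$

**Proposition 3.3.** *Let $0<b<\alpha-1$, and let a solution converge to $\bar x\in\operatorname{rbd}S$. Put $\Gamma=N_S(\bar x)\cap M$ and $G(t)=\Pi\nabla\Phi(x(t))$. Assume that for every $\varepsilon>0$ there is $C$ such that*

$$\operatorname{dist}(G(t),\Gamma)\le\varepsilon|G(t)|+Ct^{-b-2}\quad\text{for all large }t. \tag{3.4}$$

*Assume also one of the following:*

(a) *$d_S(x(t))=O(t^{-b})$;*

(b) *$M=\mathbb R^N$, $\Phi$ has growth of order $m$, and $b(m-2)\le2$.*

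*Then*

$$|\Pi x(t)-\bar x|=O(t^{-b}),\qquad|\Pi w(t)|=O(t^{\alpha-1-b}). \tag{3.5}$$

*Proof.* Write $u=\Pi x$ and $P=\Pi w$. The set $S$ contains a ball of $M$ with center $0$ and radius $r>0$, so

$$\langle\xi,\bar x\rangle\ge r|\xi|\quad\text{for every }\xi\in\Gamma. \tag{3.6}$$

Let $c_0=r/|\bar x|\le1$, and let $g(t)$ be the projection of $G(t)$ onto $\Gamma$. Apply (3.4) with $\varepsilon=c_0/4$. After enlarging $C$, we have for all $t\ge1$

$$|G(t)-g(t)|\le\frac{c_0}{2}|g(t)|+Ct^{-b-2}. \tag{3.7}$$

Set $A(t)=\int_{[1,t]}|g|\,d\mu$ and $Q(t)=\int_{[1,t]}g\,d\mu\in\Gamma$. By (3.1), (3.3) and (3.7),

$$|P(t)+Q(t)|\le\frac{c_0}{2}A(t)+Ct^{\alpha-1-b}. \tag{3.8}$$

For $t<t'$, put $\xi=\int_{[t,t'[}Q\,d\lambda$ and $J(t,t')=\int_{[t,t'[}A\,d\lambda$. Then $\xi\in\Gamma$, and (3.6) gives $|\xi|\ge c_0J(t,t')$. Integrating (3.8), we find

$$|u(t)-u(t')-\xi|\le\frac{c_0}{2}J(t,t')+Ct^{-b}.$$

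Since $\xi$ is normal to $S$ at $\bar x$, we have $d_S(\bar x+\xi)=|\xi|$. Therefore

$$\frac{c_0}{2}J(t,t')\le d_S\big(\bar x+u(t)-u(t')\big)+Ct^{-b}.$$

Let $t'\to+\infty$ and use $d_S(u)\le d_S(x)$. The nonincreasing function $J(t)=\int_{[t,+\infty[}A\,d\lambda$ is thus finite, and for some constant $C_1$,

$$J(t)\le C_1\big(d_S(x(t))+t^{-b}\big). \tag{3.9}$$

As $A$ is nondecreasing, (3.2) also gives

$$A(t)\le Ct^{\alpha-1}J(t). \tag{3.10}$$

We claim that $J(t)=O(t^{-b})$. In case (a) this is immediate from (3.9).

In case (b), consider a time $t$ with $J(2t)\ge2C_1t^{-b}$. For $s\in[t,2t]$, inequality (3.9) gives $d_S(x(s))\ge J(2t)/(2C_1)$. Since $|\nabla\Phi|\ge\Phi/d_S\ge c\,d_S^{m-1}$, we get $|G(s)|\ge cJ(2t)^{m-1}$. Integrate over $[t,2t]$ with respect to $\mu$, and use (3.7) and (3.10):

$$t^2J(2t)^{m-1}\le C\big(J(2t)+t^{-b}\big)\le CJ(2t).$$

For $m=2$, this is impossible when $t$ is large. For $m>2$, it gives $J(2t)\le Ct^{-2/(m-2)}\le Ct^{-b}$. The claim is proved.

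Now (3.8), (3.10) and $|Q|\le A$ give $P(t)=O(t^{\alpha-1-b})$. Integration with respect to $\lambda$ gives the estimate on $u$. □

**Proposition 3.4.** *Let $(\alpha-1)/2<b<\alpha-1$. The data whose solution converges to some $\bar x\in\operatorname{rbd}S$ and satisfies* (3.5) *form a meagre subset of $\mathbb R^{2N}$.*

*Proof.* We may assume $\operatorname{rbd}S\ne\emptyset$. Let $Z_n$ be the set of data such that, for every $t\ge1$,

$$\operatorname{dist}(\Pi x(t),\operatorname{rbd}S)\le nt^{-b},\qquad|\Pi w(t)|\le nt^{\alpha-1-b}.$$

These sets are closed and cover the set in question. Suppose that some $Z_n$ has an interior point $\zeta$. By (3.1) and (3.3), $\Pi x(t)$ converges uniformly for data in $Z_n$. Let $\bar u\in\operatorname{rbd}S$ be its limit for the datum $\zeta$.

Inside $M$, the boundary of the convex set $S$ is locally a Lipschitz graph. We can therefore choose a neighborhood $\mathcal U$ of $\bar u$, orthonormal coordinates $x=(x_1,x')$ with first axis in $M$, and a Lipschitz function $\varphi$ on $\mathbb R^{N-1}$, such that

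$$\Pi x\in\mathcal U\cap\operatorname{rbd}S\quad\Longrightarrow\quad x_1=\varphi(x').$$

Here $\varphi$ is taken independent of the coordinates along $M^\perp$.

By uniform convergence and continuous dependence, there are a time $T$ and a closed ball $B\subset Z_n$, with center $\zeta$ and radius $\rho>0$, with the following property. For data in $B$ and $t\ge T$, the points of $\operatorname{rbd}S$ nearest to $\Pi x(t)$ lie in $\mathcal U$. Consequently

$$|x_1(t)-\varphi(x'(t))|\le Ct^{-b},\qquad|w_1(t)|\le nt^{\alpha-1-b}, \tag{3.11}$$

with $C$ independent of $t\geq T$ and of the datum in $B$.

Fix $t\ge T$. Replace $\Phi$ and $\varphi$ by mollifications so close to them that (3.11) remains true on $B$, at this time $t$, with doubled constants. This is possible by continuous dependence on the vector field over $[1,t]$.

The map from the datum to $(x(t),w(t))$ is now a smooth symplectic diffeomorphism, being the flow of the Hamiltonian $\frac12s^{-\alpha}|w|^2+s^\alpha\Phi(x)$. The map

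$$(x_1,x',w_1,w')\longmapsto\big(x_1-\varphi(x'),\ x',\ w_1,\ w'+w_1\nabla\varphi(x')\big)$$

is also a symplectic diffeomorphism, since it preserves $\sum w_i\,dx_i$. Applying (2.6) to their composition gives

$$\rho^2\le8Cn\,t^{\alpha-1-2b}.$$

The right side tends to $0$ as $t\to+\infty$, a contradiction. □

*Proof of Theorem 3.1.* The lower bound on $\alpha$ exceeds $1+2/m$. By Lemma 2.3, the limit exists and is a continuous $S$-valued function of the datum. The set of data with limit in $\operatorname{ri}S$ is therefore open.

The upper bound on $\alpha$ gives $a_*=2\alpha m/(m+2)$. The lower and upper bounds are then equivalent, respectively, to

$$\frac{\alpha-1}{2}<a_*-2,\qquad\frac{\alpha-1}{2}<\frac{a_*}{m}.$$

We can thus choose $a<a_*$ and $b$ such that

$$\frac{\alpha-1}{2}<b<\min\Big\{\alpha-1,\ a-2,\ \frac am\Big\}.$$

Along any trajectory, Lemma 2.3 and the growth condition give $d_S(x(t))=O(t^{-b})$. Since $|x-\Pi x|\le d_S(x)$, inequality (2.2) gives $e(x(t))=O(t^{-a})=O(t^{-b-2})$.

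By Lemma 3.2, Proposition 3.3(a) therefore applies to every trajectory with limit in $\operatorname{rbd}S$. The corresponding data form a meagre set by Proposition 3.4, and Baire's theorem gives the density. □

**Remark 3.5.** Genericity refers to the position and the velocity together. The initial velocity may be arbitrarily small, but we make no claim about the slice $\dot x(1)=0$. We prove that the exceptional set has measure zero only for piecewise linear-quadratic functions (Theorem 5.2).

## 4. Optimality of the two thresholds

**Theorem 4.1.** *Let $m\ge2$, and let $\alpha>1+2/m$ violate $(\star)$. There is a function $\Phi$ of order $m$, whose set of minima is a nondegenerate compact segment, such that all solutions issued from some nonempty open set of data converge to one endpoint of the segment. One can take $N=1$ if $\alpha\ge\frac{m+2}{m-2}$, and $N=2$ if $\alpha\le\frac{3(m+2)}{3m-2}$.*

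*Proof.* We use the Emden–Fowler substitution [6]. Let $u(t)=t^{-b}v(s)$ with $s=\log t$, and let primes denote derivatives in $s$. Then

$$t^{b+2}\Big(\ddot u+\frac\alpha t\dot u\Big)=v''+\beta v'-\kappa v,\qquad\beta=\alpha-1-2b,\quad\kappa=b(\alpha-1-b).$$

In both cases we shall have $b>0$ and $\beta\ge0$, hence $\kappa>0$. It suffices to find an open set of suitable states at one time.

*The right threshold.* This case is classical. Let $m>2$ and $\alpha\ge\frac{m+2}{m-2}$. Take $S=[-1,0]$, $\Phi=d_S^m/m$ and $b=2/(m-2)$. Then $\beta\ge0$, and as long as $v>0$,

$$v''+\beta v'-\kappa v+v^{m-1}=0.$$

The quantity $\frac12v'^2-\frac\kappa2v^2+\frac1mv^m$ is nonincreasing. If it is initially negative and $v>0$, then $v$ remains positive and bounded. Thus $u(t)\to0$ for an open set of data.

*The left threshold.* Let $S=[0,\frac12]\times\{0\}$. On $\{u<1\}$ define

$$\Phi_0(u,y)=\frac1m\operatorname{dist}\big(u,[0,\tfrac12]\big)^m+V(u,y),\qquad V=\frac{|y|^m}{m(1-u)^{m-1}}.$$

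The function $V$ is convex, being a perspective of $|y|^m/m$. Oscillations in $y$ create a drift in $u$, as in the construction of [14]. Here that drift will hold the trajectory against the wall $u=0$.

We first extend $\Phi_0$ from a neighborhood of $S$. Let $\Psi=\Lambda(d_S-\frac18)_+^2-1$, with $\Lambda$ so large that $\Psi\ge\Phi_0+1$ on $\{\frac14\le d_S\le\frac13\}$. Let $\chi$ be smooth and convex, with $\chi(r)=|r|$ for $|r|\ge1$. Put

$$\Phi=\tfrac12\big(\Phi_0+\Psi+\chi(\Phi_0-\Psi)\big)\ \text{ on }\{d_S<\tfrac13\},\qquad\Phi=\Psi\ \text{ on }\{d_S>\tfrac14\}.$$

This function is convex, has a locally Lipschitz gradient, is positive off $S$, and equals $\Phi_0$ near $S$. It is of order $m$, because near $S$ we have $\Phi_0\asymp d_S^m$ and $\langle\nabla\Phi_0(x),x-\pi(x)\rangle=(m+O(d_S))\Phi_0(x)$.

Set $a=2\alpha m/(m+2)$ and $b=a-2>0$. The assumption on $\alpha$ means that $\beta\ge0$. Since $\alpha<\frac{m+2}{m-2}$ and $b\le(\alpha-1)/2$, the numbers

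$$\sigma=2-b(m-2),\qquad\eta=\min\Big\{b,\ \frac\sigma m,\ 1+\frac am-\frac a2\Big\}$$

are positive. Introduce

$$I=t^a\big(\tfrac12\dot y^2+V\big),\qquad U=t^aV,\qquad Z=t^{a-1}y\dot y,\qquad f=e^{\sigma s}v_-^{m-1},$$

where $v_-=\max\{-v,0\}$. Near the origin, (E) gives

$$\begin{aligned}
v''&=-\beta v'+\kappa v+f-\frac{m-1}{1-u}U,\\
I'&=-\frac{2\alpha}{m+2}\big(2I-(m+2)U\big)+\frac{m-1}{1-u}Uu',\\
Z'&=(a-1-\alpha)Z+2I-(m+2)U.
\end{aligned} \tag{4.1}$$

With $\ell=(m-1)/(m+2)$, put

$$g=2\ell\Big(I+\frac{2\alpha}{m+2}Z\Big),\qquad\omega=v'-\ell Z,\qquad H=\frac{\omega^2}{2}+gv-\frac\kappa2v^2+\frac1mfv_-.$$

Let $s_0$ be large, and consider an interval starting at $s_0$ on which

$$|v|<1,\qquad|\ell I-\kappa|<\kappa/2,\qquad H<\kappa/4. \tag{4.2}$$

All constants below are independent of $s_0$ and of this interval.

We have $u=O(t^{-b})$, $y=O(t^{-a/m})$ and $\dot y=O(t^{-a/2})$. So (4.1) is valid, $Z=O(e^{-\eta s})$, and $g$ is bounded. The bound on $H$ then shows that $\omega$ and $e^{\sigma s}v_-^m$ are bounded. Hence $u$, $u'$ and $v_-$ are $O(e^{-\eta s})$. Substitution in (4.1) yields

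$$g'=O(e^{-\eta s}),\qquad v'=\omega+O(e^{-\eta s}),\qquad\omega'=-\beta\omega+\kappa v+f-g+O(e^{-\eta s}).$$

Since $\omega$ is bounded and $f\ge0$, the last equation shows that the integrals of $f$ over subintervals of length at most $1$ are uniformly bounded. Moreover,

$$H'=\omega\omega'+g'v+(g-\kappa v-f)v'+\frac\sigma mfv_-\le Ce^{-\eta s}(1+f).$$

It follows that

$$H(s)\le H(s_0)+Ce^{-\eta s_0},\qquad|g(s)-g(s_0)|\le Ce^{-\eta s_0}. \tag{4.3}$$

At time $s_0$, take $u=\dot u=\dot y=0$ and choose $y$ so that $\ell I=\kappa$. Then $H=0$ and $g=2\kappa$. If $s_0$ is large, then for this state and all sufficiently close ones, (4.3) gives

$$H\le\kappa/8,\qquad|g-2\kappa|\le\kappa/2,\qquad|\ell I-\kappa|\le\kappa/3$$

up to and including any first exit time from (4.2). An exit through $v=-1$ is impossible because $v_-=O(e^{-\eta s})$. An exit through $v=1$ would give $H\ge g-\kappa/2\ge\kappa$. Thus (4.2) holds for all $s\ge s_0$, and $(u,y)\to(0,0)$. □

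## 5. Extension to weaker damping

The left threshold comes from the term $e$ in Lemma 3.2. This term vanishes when $S$ has interior points, which is the setting of [5, Theorem 7.6]. Conditions (i) and (ii) of Definition 2.1 can then be dropped as well.

**Theorem 5.1.** *Assume that $\operatorname{int}S\ne\emptyset$, that $\Phi$ has growth of order $m\ge2$, and that* (B) *holds. Let $1<\alpha<\frac{m+2}{m-2}$. Then every solution of* (E) *converges. For an open dense set of data the limit lies in $\operatorname{int}S$, so that $\Phi(x(t))=\min\Phi$ for all large $t$.*

*Proof.* For convergence we adapt an argument of [1]. If $S$ contains the ball with center $0$ and radius $r$, then $\langle\nabla\Phi(x),x\rangle\ge r|\nabla\Phi(x)|$. Since $\Phi\le d_S|\nabla\Phi|$, formula (2.4) gives

$$\dot{\mathcal L}\le t\,|\nabla\Phi(x)|\,\big(2d_S(x)-(\alpha-1)r\big).$$

By Lemma 2.3(i), $t|\nabla\Phi(x)|$ is therefore integrable. The derivative of $t\dot x+(\alpha-1)x$ is $-t\nabla\Phi(x)$, so this expression converges. It equals $t^{2-\alpha}\frac d{dt}(t^{\alpha-1}x)$. Hence $x(t)$ converges to a point of $S$ and $t\dot x(t)\to0$.

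Suppose that $x(T)$ and $x(T)+T\dot x(T)/(\alpha-1)$ both belong to $\operatorname{int}S$. After time $T$, the solution is the free motion along the segment from the first point to the second. This condition on the datum is open, and it holds for large $T$ whenever the limit is interior. This proves openness.

Since $(\alpha-1)(m-2)<4$, there is $b\in\,](\alpha-1)/2,\alpha-1[$ with $b(m-2)\le2$. Lemma 3.2 holds with $e=0$. Density follows from Propositions 3.3(b) and 3.4. □

By the one-dimensional example of Theorem 4.1, the upper bound on $\alpha$ cannot be relaxed.

**Theorem 5.2.** *Let $\Phi$ be piecewise linear-quadratic, let $\alpha>2$, and assume* (B). *Then every solution of* (E) *converges. The data with limit in $\operatorname{ri}S$ form an open set whose complement has Lebesgue measure zero.*

*Proof.* Convergence and openness follow from Example 2.2(b) and Lemma 2.3. Let $n_0=N-\dim M$, and choose $a\in\,]2,\alpha[$ with

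$$(n_0+1)(\alpha-a)<1. \tag{5.1}$$

Fix one of the finitely many proper faces $F$ of $S$. Let $M_F$ be its direction space and $j=\dim M-\dim M_F\ge1$. Consider a solution converging to $\bar x\in\operatorname{ri}F$. We estimate $(x,w)$ along three orthogonal subspaces.

- Along $M_F$, the force eventually vanishes by (2.3). So the components of $x$ and $w$ are bounded.
- Along $M\cap M_F^\perp$, we use (2.3) and Proposition 3.3(a) with $b=a/2$. The component of $x$ is within $O(t^{-a/2})$ of a point that depends only on $F$. The component of $w$ is $O(t^{\alpha-1-a/2})$.
- Along $M^\perp$, the energy estimate bounds the components of $x$ and $w$ by $O(t^{-a/2})$ and $O(t^{\alpha-a/2})$.

Consider the data for which all these bounds hold with a given integer constant. At time $t$, they are mapped into a set of volume

$$O\big(t^{\,j(\alpha-a-1)+n_0(\alpha-a)}\big),$$

which tends to $0$ by (5.1). The flow in the variables $(x,w)$ has a Lipschitz, divergence-free vector field, so it preserves Lebesgue measure. These data therefore form a null set. A countable union over the constants and the faces completes the proof. □

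## 6. Extension to the heavy ball algorithm

Given $(x_0,x_1)\in\mathbb R^{2N}$, consider the iteration

$$x_{k+1}=x_k+\frac{k}{k+\nu}(x_k-x_{k-1})-\frac{h}{k+\nu}\nabla\Phi(x_k),\qquad k\ge1. \tag{HB}$$

For $\nu=2$, this is the scheme of Ghadimi, Feyzmahdavian and Johansson [8, Theorem 2]. It corresponds to (E) with $\alpha=2\nu-1$ and $t$ proportional to $\sqrt k$.

**Theorem 6.1.** *Let $\Phi$ be of order $2$, with $L$-Lipschitz gradient. Let $\nu\ge2$ and $0<hL<1$. Then $(x_k)$ converges to a point of $S$, and the set $\Omega$ of pairs $(x_0,x_1)$ with limit in $\operatorname{ri}S$ is open. It is dense in each of the following cases:*

(i) *$\nu>2+hL$;*

(ii) *$\operatorname{int}S\ne\emptyset$;*

(iii) *$\Phi$ is piecewise linear-quadratic.*

*In case* (iii), *$\Omega$ has full measure if $hL\,(1+N-\dim S)<1$.*

*Proof.* Put $v_k=x_k-x_{k-1}$, $g_k=\nabla\Phi(x_k)$ and $\Phi_k=\Phi(x_k)$, so that

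$$(k+\nu)v_{k+1}=kv_k-hg_k. \tag{6.1}$$

Set $\alpha=2\nu-1$ and $\alpha'=\alpha-hL>2$. The estimates of the first two steps are uniform for data in a compact set.

*Boundedness.* Following [8], let $z_k=x_k+\frac{k}{\nu-1}v_k$ and $\tau=h/(\nu-1)\le1/L$. Then $z_{k+1}=z_k-\tau g_k$. The inequalities

$$\langle g_k,x_k\rangle\ge\Phi_k+\frac{|g_k|^2}{2L},\qquad\langle g_k,v_k\rangle\ge\Phi_k-\Phi_{k-1}$$

show that $|z_k|^2+\frac{2\tau k}{\nu-1}\Phi_{k-1}$ is nonincreasing. Since $x_k$ is a convex combination of $z_k$ and $x_{k-1}$, the iterates are bounded. Also $\Phi_k\to0$, and hence $d_S(x_k)\to0$.

*Energy decay.* Let $K_k=\frac{k}{2h}|v_k|^2$ and $E_k=K_k+\Phi_k$. Combine (6.1) with $\Phi_{k+1}\le\Phi_k+\langle g_k,v_{k+1}\rangle+\frac L2|v_{k+1}|^2$ to obtain

$$E_{k+1}-E_k\le-\frac{\alpha'}{k+1}K_{k+1}. \tag{6.2}$$

Put $r_k=x_k-\pi(x_k)$ and $D_k=\frac kh\langle r_k,v_k\rangle$. We have

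$$|r_k|+|g_k|\le C\sqrt{E_k},\qquad|v_k|+|v_{k+1}|\le C\sqrt{E_k/k},\qquad|v_{k+1}-v_k|\le C\sqrt{E_k}/k.$$

Thus $|D_k|\le C\sqrt k\,E_k$ and $K_{k+1}-K_k=o(E_k)$. Using (6.1), the nonexpansiveness of $\mathrm{Id}-\pi$, and (2.1), we find

$$\begin{aligned}
D_{k+1}-D_k&=\frac{k+1}{h}\langle r_{k+1}-r_k,v_{k+1}\rangle-\langle r_k,g_k\rangle-\frac{\nu-1}{h}\langle r_k,v_{k+1}\rangle\\
&\le2K_{k+1}-2\Phi_k+o(E_k)=4K_{k+1}-2E_k+o(E_k).
\end{aligned}$$

The sequence $W_k=E_k+\frac{\alpha'}{4k}D_k$ equals $(1+o(1))E_k$. By (6.2), it satisfies

$$W_{k+1}-W_k\le-\frac{\alpha'+o(1)}{2k}E_k.$$

Hence $E_k=O(k^{-a/2})$ for every $a<\alpha'$. For $a>2$, the bound $|v_k|=O(k^{-1/2-a/4})$ is summable. The iterates therefore converge locally uniformly in the datum, and $\Omega$ is open.

*Non-squeezing.* Define $p_0=1$ and $p_k=p_{k-1}(k+\nu)/k$, so that $p_k\asymp k^\nu$. With $w_k=p_kv_{k+1}$, the iteration becomes

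$$w_k=w_{k-1}-\frac{hp_k}{k+\nu}\nabla\Phi(x_k),\qquad x_{k+1}=x_k+\frac{w_k}{p_k}.$$

The map $(x_1,w_0)\mapsto(x_k,w_k)$ is a composition of shears. It preserves Lebesgue measure, and it is a smooth symplectic diffeomorphism once $\Phi$ is mollified.

Regard $(x_k,w_k)$ as the state at time $t=\sqrt k$. Let $\mu$ and $\lambda$ have masses $hp_k/(k+\nu)$ and $1/p_k$ at that time. Then (3.1) and (3.2) hold. The proofs of Propositions 3.3(a) and 3.4 therefore apply, with times restricted to $\{\sqrt k:k\geq1\}$ and with datum $(x_1,w_0)$.

For every $a<\alpha'$, we have $d_S(x_k)=O(t^{-a/2})$ and $e(x_k)=O(t^{-a})$. Since $hL<1$, we can choose $a$ and $b$ with

$$(\alpha-1)/2<b\le a/2<\alpha-1.$$

It remains to check (3.4). In case (i), we have $(\alpha-1)/2<\alpha'-2$, so we may also require $b\le a-2$ and use Lemma 3.2. In case (ii), that lemma applies with $e=0$. In case (iii), we use (2.3). Thus $\Omega$ is dense in all three cases.

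Finally, $|w_k|=O(t^{\alpha-a/2})$. Under the last assumption of the theorem, $a\in\,]2,\alpha'[$ can be chosen to satisfy (5.1). The volume estimate in the proof of Theorem 5.2 then applies unchanged. □

## 7. Application to systems of convex inequalities

We conclude with finite intersections of sublevel sets, whose normal cones are studied in [5, Section 5]. No Slater condition is imposed, so some of the constraints may hold with equality on the whole feasible set. A generic trajectory detects exactly which ones.

**Corollary 7.1.** *Let $\Phi_1,\dots,\Phi_p$ be convex functions on $\mathbb R^N$ with locally Lipschitz gradients, and let $S=\bigcap_i[\Phi_i\le0]$ be nonempty. Assume that on each bounded set an error bound $d_S\le C\max_i(\Phi_i)_+$ holds. Consider* (E) *with $\alpha>3$ and $\Phi=\frac12\sum_i(\Phi_i)_+^2$. For an open dense set of data, the limit $\bar x\in S$ satisfies, for every $i$,*

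$$\Phi_i(\bar x)=0\iff\Phi_i\text{ vanishes identically on }S.$$

*Every other constraint is strictly satisfied by $x(t)$ after a finite time.*

*Proof.* By Example 2.2(a), $\Phi$ is of order $2$. Theorem 3.1 gives $\bar x\in\operatorname{ri}S$ for an open dense set of data. A convex function that attains its maximum over $S$ at a relative interior point is constant on $S$. This proves the equivalence, and the last assertion follows by continuity. □

**Remark 7.2.** For affine constraints, $\Phi$ is piecewise linear-quadratic, so Theorems 5.2 and 6.1(iii) apply. Take in particular the primal-dual optimality system of a solvable linear program. By the Goldman–Tucker theorem [9], it has a strictly complementary solution. Every relative interior point of its solution set is therefore strictly complementary. Consequently, (HB) with $\nu=2$ and $0<hL<1$ converges to a strictly complementary solution from an open dense set of starting pairs.
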